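# From Differential to Inferential: For Independent Records, the Coin Problem Decides

Claude

*Autonomous unpublished manuscript*

## Abstract

Dalenius asked that a statistical release teach nothing about an individual that could not be learned without it. Dwork and Naor showed that auxiliary information makes this impossible. Wang, Wang, Fu and Wong objected that the auxiliary information in the motivating example is special: it already says how the individual deviates from a statistic. We show that for independent records and non-interactive differentially private releases, such information is the only obstacle, up to logarithmic factors.

Take any class of auxiliary information closed under projections, and let $\gamma(\varepsilon)$ be its best advantage in telling $\varepsilon$-biased coins from fair coins. For $n$ records and $12/\sqrt n\le\varepsilon\le1/2$, the largest average gain that an $\varepsilon$-differentially private release gives the adversary is $\varepsilon+\gamma(\varepsilon)$, within a factor $O(\log n)$. The matching attack compares the target with a group, and it works against every mechanism that accurately counts that group.

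We then consider an adversary who knows $\ell$ facts given by formulas of constant depth $d$ and size $s$, such as first-order queries. For independent records the gain is $O(\varepsilon\sqrt\ell\,(\log s)^{d-1})$ from a publication and $O(\varepsilon\ell(\log s)^{d-1})$ from interactive access. Both bounds are tight for large tables. With further losses, the general upper bound extends to weakly dependent records and to approximate differential privacy.

## 1. Introduction

A release that is harmless alone can become a disclosure when combined with other knowledge. Dwork and Naor [11] used this effect to prove that Dalenius's goal [8] is unattainable, and their result is a standard reason for adopting differential privacy [10]. It does not say which kinds of knowledge are dangerous. The following example contrasts two kinds.

**Example 1.** A registry holds the test results of $n$ patients, with $n$ even. The results are independent and equally likely to be positive or negative. The registry publishes the number of positive patients other than Alice, with Laplace noise of scale $n^{1/3}$.

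One adversary knows whether Alice agrees with the majority of the others. This bit is independent of her result. Together with the release, it determines her result with probability tending to 1.

A second adversary knows the truth values of $\sqrt n$ first-order sentences of bounded length, such as "Alice is positive exactly when some ward contains only positive patients." Each sentence may involve every record, and conditioning on them destroys independence. Yet we will see that, whatever the sentences are, the release improves his chance of guessing Alice's result by at most $n^{-1/12}\,\mathrm{polylog}\,n$.

### 1.1 Deviation vs Description

The first adversary is a version of the Terry Gross example [11], in which a person's height is known relative to an unknown average. Wang, Wang, Fu and Wong [26, Section 2.2] argued that a human would regard such a deviation as a disclosure in itself. They concluded that the practical meaning of the impossibility result was unsettled.

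Their objection raises a mathematical question. Is knowledge of a deviation essential to the impossibility, or can some unrelated kind of knowledge do the same harm against a more complicated release? We answer it by restricting how the auxiliary information depends on the table. The adversary's computing power remains unlimited.

### 1.2 Contributions

The first part of the paper concerns independent records and a mechanism chosen without reference to the auxiliary information. Its main result, the *Counting Theorem* (Theorem 1), determines the worst-case gain for every projection-closed class of auxiliary information, within a factor $O(\log n)$. It has two directions.

- (Section 3) If a function of the table cannot detect an $\varepsilon$ bias in independent coins, then no output of any $\varepsilon$-differentially private mechanism changes its distribution by much. The loss is a factor $O(\log(n/\varepsilon))$, whatever the record domain or the number of published statistics.
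- (Section 4) If the function can detect such a bias, it can be rewired to report how the target deviates from a group of about $1/\varepsilon^2$ people. The report is independent of the target's record. It gives a gain against every mechanism that accurately counts the group.

The second part applies and extends this analysis.

- (Section 5) For constant-depth facts about independent records, we find the gain up to constant factors. Noise of scale $\sqrt\ell\,\mathrm{polylog}\,n$ protects a published count against $\ell$ first-order facts, and every mechanism needs error of order $\sqrt\ell$.
- (Section 6) We extend the general upper bound to corrupted records, nearly known populations, weakly dependent networks, and $(\varepsilon,\delta)$-differential privacy.

### 1.3 Related Work

Differential privacy limits inference about a record when the records are independent *given* the adversary's knowledge; see [13, 15]. No useful mechanism does so for all priors [16]. Ghosh and Kleinberg [13] bound the inference for weakly dependent priors, and show that a noisy sum is the worst mechanism for positively affiliated priors. Song, Wang and Chaudhuri [24] calibrate noise to a transport distance between conditional distributions. These guarantees are worst-case, and their hypotheses concern the adversary's distribution after conditioning on his knowledge. Our guarantee is an average, as in the game of [11], and the conditioned distribution may have hard constraints involving every record.

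Saeidian et al. [22] avoid the impossibility result by protecting only high-entropy features. Martin et al. [17] study logical background knowledge against bucketization. Leakage computed by constant-depth circuits has been studied in cryptography [12].

The coin problem appears in [4, 23], and Agrawal [1] relates it to Fourier coefficients. Cohen, Ganor and Raz [7] proved the tight coin bound for one constant-depth circuit. They also showed that Santha–Vazirani sources of small bias fool narrow read-once branching programs. McGregor et al. [18] observed that uniform bits conditioned on a private output form a strong Santha–Vazirani source [20]. Our Lemma 3 reduces such sources to independent coins for an arbitrary test. We know of no earlier general reduction of this kind, nor of an earlier characterization of harmful auxiliary information by the coin problem.

## 2. Problem Statement

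### 2.1 Preliminaries

A table is $X=(X_1,\dots,X_n)\in\mathcal X^n$, where $n\ge2$ and $\mathcal X$ is finite and contains two values named $\pm1$. It is drawn from a public prior. The target is record 1. Two tables are *neighbors* if they differ in one record.

A mechanism $M$ is *$(\varepsilon,\delta)$-differentially private* if
$$\Pr[M(x)\in E]\le e^\varepsilon\Pr[M(x')\in E]+\delta$$
for all neighbors $x,x'$ and all events $E$. When $\delta=0$ we call it *$\varepsilon$-private*. The release is $Y=M(X)$, and we take outputs to be discrete.

An *observation* is a randomized map $W$ from tables to a finite set, whose coins are independent of those of $M$. The auxiliary information $Z$ is an observation. We write $W(\nu)$ for the law of $W(X)$ when $X\sim\nu$, and $\mathrm{TV}$ for total variation distance.

### 2.2 Privacy Specification

**Definition 1 (Gain).** For a function $\varphi$ of the target record, take the best probability of guessing $\varphi(X_1)$ from $(Z,Y)$ and subtract the best probability of guessing it from $Z$. The *gain* is the maximum of this difference over $\varphi$.

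Dalenius's goal asks for a small gain. Let $X'$ be an independent table from the prior, and put
$$\Delta(W)=\mathrm{TV}\big((W(X),M(X)),\,(W(X),M(X'))\big).$$
This is the average over $y$ of the distance between the law of $W(X)$ given $Y=y$ and its prior law. A guesser without the release can sample $M(X')$ himself, so
$$\text{gain}\le\Delta(W)\qquad\text{for }W=(X_1,Z).\tag{1}$$

### 2.3 Counting Metric

For tables $a,b$ and signs $\sigma\in\{\pm1\}^n$, let $[a,b](\sigma)$ be the table whose $j$th record is $a_j$ if $\sigma_j=1$ and $b_j$ otherwise. Taking $a_j=b_j$ fixes record $j$.

For $u\in[-1,1]^n$, let $q_{a,b}(u)$ be the law of $W([a,b](\sigma))$ when the signs are independent with means $u_j$. This is multilinear in $u$. Hence, for any random $U\in[-1,1]^n$ with independent coordinates,
$$\mathbb E\,q_{a,b}(U)=q_{a,b}(\mathbb E\,U).\tag{2}$$

**Definition 2 (Coin advantage).** For $0<\theta\le1$,
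$$\gamma_W(\theta)=\max_{a,b}\ \mathrm{TV}\big(q_{a,b}(\theta,\dots,\theta),\ q_{a,b}(0)\big).$$

Thus $\gamma_W(\theta)$ measures how well $W$ notices a shift of $\theta/2$ in the prevalence of a trait. A single record has advantage $\theta/2$. The majority of $m$ records has constant advantage at $\theta=1/\sqrt m$.

### 2.4 Problem Description

A *projection* of $W$ is an observation $x\mapsto W(g_1(x_{j_1}),\dots,g_n(x_{j_n}))$, for arbitrary indices $j_i$ and functions $g_i:\mathcal X\to\mathcal X$. Let $\mathcal C$ be a nonempty class of observations closed under projections, and let $\gamma_{\mathcal C}=\sup_{W\in\mathcal C}\gamma_W$.

We call $Z$ *$\mathcal C$-information* if $Z=W_{X_1}(X)$, where $W_v\in\mathcal C$ for each $v\in\mathcal X$. It may therefore depend on the target's record in any way. Let $\mathrm{Gain}_{\mathcal C}(\varepsilon)$ be the supremum of the gain over all product priors, all $\varepsilon$-private mechanisms, and all $\mathcal C$-information.

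**Theorem 1 (Counting Theorem).** *There are absolute constants $c,C>0$ such that, for every such class and $12/\sqrt n\le\varepsilon\le1/2$,*
$$\frac{c}{\log n}\big(\varepsilon+\gamma_{\mathcal C}(\varepsilon)\big)\ \le\ \mathrm{Gain}_{\mathcal C}(\varepsilon)\ \le\ C\log n\,\big(\varepsilon+\gamma_{\mathcal C}(\varepsilon)\big).$$

Sections 3 and 4 prove the two directions.

## 3. Analyzing Differential Privacy

We first extend the coin advantage to unequal biases, then to dependent coins, and finally to arbitrary record domains. Fix $W$ and $0<\theta\le1$. Write $q=q_{a,b}$ for an arbitrary pair $a,b$, and $\gamma=\gamma_W(\theta)$.

### 3.1 Independent Coins

Part (i) of the next lemma uses the representation of biases by random restrictions from [5]; see also [1].

**Lemma 1 (Moving the biases).** *Let $u,v\in[-1,1]^n$.*

*(i) If $|v_j-u_j|\le\theta(1-|u_j|)$ for all $j$, then $\mathrm{TV}(q(u),q(v))\le\gamma$.*

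*(ii) $\mathrm{TV}(q(u),q(v))\le(\gamma/\theta)\sum_j|u_j-v_j|$.*

*(iii) $\gamma_W$ is nondecreasing, and $\gamma_W(k\theta)\le2k\gamma$ for every positive integer $k$ with $k\theta\le1/2$.*

*Proof.* (i) Put $w_j=|v_j-u_j|/\theta\le1-|u_j|$. Choose pairs $(a'_j,b'_j)$ independently as follows.

- With probability $w_j$, take $(a_j,b_j)$ if $v_j\ge u_j$ and $(b_j,a_j)$ otherwise.
- With probability $(1-w_j+u_j)/2$, take $(a_j,a_j)$.
- With probability $(1-w_j-u_j)/2$, take $(b_j,b_j)$.

Then $\mathbb E\,q_{a',b'}(0)=q(u)$ and $\mathbb E\,q_{a',b'}(\theta,\dots,\theta)=q(v)$. Convexity of $\mathrm{TV}$ gives the claim.

(ii) Definition 2, applied to neighbors $x,x'$, gives $(\theta/2)\,\mathrm{TV}(W(x),W(x'))\le\gamma$. Changing one mean by $h$ changes $q$ by $h/2$ times an average of differences between such neighboring laws. Change the means one at a time.

(iii) Monotonicity is (i) with $u=0$. For the second claim, move all means from $0$ to $k\theta$ in $2k$ steps of size $\theta/2$, and apply (i) to each step. ∎

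### 3.2 Dependent Coins

A random $\sigma\in\{\pm1\}^n$ is a *$\theta$-source* if every sign has conditional mean in $[-\theta,\theta]$ given all the others. These are the strong Santha–Vazirani sources. After conditioning on some signs, the remaining signs still form a $\theta$-source.

The key step handles a source observed through noise. We replace its signs by continuous variables, which can be made independent by moving every one of them slightly.

**Lemma 2 (One round).** *If $\sigma$ is a $\theta$-source, then $\mathrm{TV}(\mathbb E\,q(\sigma/3),\,q(0))\le\gamma$.*

*Proof.* Given $\sigma$, draw $\xi_1,\dots,\xi_n$ independently, with $\xi_j$ having density $(1+\sigma_jt)/2$ on $[-1,1]$. Its conditional mean is $\sigma_j/3$. By (2), $\mathbb E\,q(\xi)=\mathbb E\,q(\sigma/3)$.

Let $m_j=\mathbb E[\sigma_j\mid\xi_{<j}]$. Given the other signs, $\xi_{<j}$ is independent of $\sigma_j$, so $|m_j|\le\theta$. Given $\xi_{<j}$, the variable $\xi_j$ has density $(1+m_jt)/2$ and distribution function
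$$\Phi_j(t)=\frac{t+1}2-\frac{m_j(1-t^2)}4 .$$
Apply Rosenblatt's transformation [21]:
$$\zeta_j=2\Phi_j(\xi_j)-1=\xi_j-\frac{m_j}2(1-\xi_j^2).$$
Given $\xi_{<j}$, which determines $\zeta_{<j}$, the variable $\zeta_j$ is uniform on $[-1,1]$. So the $\zeta_j$ are independent with mean zero, and $\mathbb E\,q(\zeta)=q(0)$.

Finally,
$$|\zeta_j-\xi_j|\le|m_j|(1-|\xi_j|)\le\theta(1-|\xi_j|).$$
Lemma 1(i) gives $\mathrm{TV}(q(\xi),q(\zeta))\le\gamma$ almost surely. Take expectations. ∎

The noise can be removed in logarithmically many rounds. Let
$$L(\theta)=1+\lceil\log_{3/2}(n/\theta)\rceil .$$

**Lemma 3 (From sources to coins).** *If $\sigma$ is a $\theta$-source, then $\mathrm{TV}(\mathbb E\,q(\sigma),\,q(0))\le L(\theta)\,\gamma$.*

*Proof.* Put $\rho_t=1-(2/3)^t$ and $Q_t=\mathbb E\,q(\rho_t\sigma)$, so that $Q_0=q(0)$. Let $R$ contain each index independently with probability $\rho_t$, independently of $\sigma$.

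Condition on $R$ and $\sigma_R$. Fixing those records is allowed in Definition 2, and the other signs form a $\theta$-source. Lemma 2 gives
$$\mathrm{TV}\big(\mathbb E[q(\sigma_R,\sigma_{R^c}/3)\mid R,\sigma_R],\ q(\sigma_R,0)\big)\le\gamma .$$
Now average over $R$ and $\sigma_R$. By (2), the second law averages to $Q_t$. The first averages to $Q_{t+1}$, since $\rho_t+(1-\rho_t)/3=\rho_{t+1}$. Hence $\mathrm{TV}(Q_t,Q_{t+1})\le\gamma$.

For $T=L(\theta)-1$, Lemma 1(ii) gives
$$\mathrm{TV}(Q_T,\mathbb E\,q(\sigma))\le(\gamma/\theta)\,n(2/3)^T\le\gamma.$$
Add these $T+1$ bounds. ∎

### 3.3 Private Releases

A distribution $\nu$ is an *$\varepsilon$-tilt* of $\mu$ if $\nu(x)=g(x)\mu(x)$ for a positive function $g$ with $g(x)\le e^\varepsilon g(x')$ for all neighbors. By Bayes' rule, the posterior after any output of an $\varepsilon$-private mechanism is an $\varepsilon$-tilt of the prior. An $\varepsilon$-tilt of uniform signs is an $(\varepsilon/2)$-source, because $\tanh(\varepsilon/2)\le\varepsilon/2$.

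To pass from records to signs we use two samples of each record, as in [3].

**Theorem 2 (Information that cannot count).** *Let $\mu$ be a product distribution and $\nu$ an $\varepsilon$-tilt of $\mu$, where $0<\varepsilon\le1$. For every observation $W$,*
$$\mathrm{TV}(W(\nu),W(\mu))\le2L(\varepsilon/2)\,\gamma_W(\varepsilon/2).$$
*In particular, under a product prior this bounds the change in the law of $W(X)$ caused by each output of an $\varepsilon$-private mechanism. It therefore bounds $\Delta(W)$.*

*Proof.* Draw $X\sim\nu$, $X'\sim\mu$ and uniform signs $\sigma$ independently. Set $(A_j,B_j)=(X_j,X'_j)$ if $\sigma_j=1$, and $(A_j,B_j)=(X'_j,X_j)$ otherwise. Then
$$X=[A,B](\sigma),\qquad X'=[A,B](-\sigma).\tag{3}$$
Since $\mu$ is a product,
$$\Pr[A=a,\,B=b,\,\sigma=z]=2^{-n}\mu(a)\mu(b)\,g([a,b](z)).$$
So, given $(A,B)$, both $\sigma$ and $-\sigma$ are $(\varepsilon/2)$-sources. By Lemma 3, the conditional laws of $W(X)$ and $W(X')$ are each within $L(\varepsilon/2)\gamma_W(\varepsilon/2)$ of $q_{A,B}(0)$. Use the triangle inequality and average over $(A,B)$. ∎

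**Remark 1.** Theorem 2 needs no closure assumption, so any bound on $\gamma_W$ gives a privacy guarantee. For example, suppose $Z$ consists of $\ell$ polynomials of degree $r$ over $\mathbb F_2$ in predicates of single records. Any Boolean test of $Z$ has degree at most $\ell r$ in the coins. The absolute values of its first-level Fourier coefficients sum to $O(\ell r)$ [6]. By Tal's lemma [1, Lemma 3.2], such a bound for a class closed under restrictions gives coin advantage $O(\theta\ell r)$. The gain is therefore $O(\varepsilon\ell r\log(n/\varepsilon))$.

## 4. Constructing the Deviation Attack

In this section the records are independent fair signs, and $S=X_2+\dots+X_{m+1}$. A mechanism *answers the count* if its output determines a sign $G$ with $\mathbb E[GS]\ge\sqrt m/6$.

Any estimate $\hat S$ with $\mathbb E|\hat S-S|\le\sqrt m/5$ suffices. Indeed, its sign satisfies $GS\ge|S|-2|\hat S-S|$, and
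$$\mathbb E|S|\ge\frac{(\mathbb ES^2)^{3/2}}{(\mathbb ES^4)^{1/2}}\ge\sqrt{m/3}.$$

We turn a coin test into a majority test by sampling, following Shaltiel and Viola [23]. The difficulty is that the test's response may oscillate as the bias varies, and the mechanism may err exactly where the test is informative. We overcome this by finding a scale at which a smoothed response is nearly linear.

**Theorem 3 (Information that can count).** *Let $W$ be an observation, $0<\theta\le1/4$, and $1\le m\le\min\{n-1,\theta^{-2}\}$. There is a random pair of projections $W_1,W_{-1}$ of $W$ such that $Z=W_{X_1}(X)$ has the following properties.*

*(i) For each choice of the pair, $Z$ is independent of $X_1$.*

*(ii) Averaged over the pair, the law of $Z$ given the table depends only on $X_1S$, that is, on how many members of the group agree with the target.*

*(iii) For every mechanism that answers the count, $X_1$ can be guessed from $(Z,Y)$ with probability at least*
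$$\frac12+\frac{\gamma_W(\theta)}{1152\,\lceil\log_2 (8n)\rceil}.$$

*Proof.* Assume $\gamma=\gamma_W(\theta)>0$, since otherwise a constant projection will do. Choose $a,b$ attaining $\gamma$, and a test $\psi$ with values $\pm1$ attaining the distance. Let $F(y)$ be the mean of $\psi$ under $q_{a,b}(y,\dots,y)$. Then $F$ is a polynomial with $|F(\theta)-F(0)|=2\gamma$. By Lemma 1(ii), $|F'|\le2n\gamma/\theta$ on $[-1,1]$.

*Choosing a scale.* For $k\ge0$ put
$$h_k=\theta2^{-k},\qquad\beta_k=h_k\sqrt m/12,\qquad r_0=\theta,\qquad r_{k+1}=r_k+h_k+\beta_k .$$
The quantity $r_k+2h_k+2\beta_k$ does not depend on $k$, so
$$r_k+2h_k+2\beta_k\le3\theta+1/6<1.\tag{4}$$
Let $U_0,U_1,\dots$ be independent and uniform on $[-1,1]$. Define
$$N_k=\sum_{i\ge k}h_iU_i,\qquad F_k(y)=\mathbb E\,F(y+N_k),\qquad D_k=h_k\max_{|y|\le r_k}|F_k'(y)| .$$
Since $|N_k|\le2h_k$, inequality (4) gives $D_k\le2n\gamma2^{-k}$.

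We have $F_k(y)=\mathbb E\,F_{k+1}(y+h_kU_k)$ and $\mathbb E|h_kU_k|=h_{k+1}$. Hence $|F_k(y)-F_{k+1}(y)|\le D_{k+1}$ for $y\in\{0,\theta\}$. Also $|F_0(\theta)-F_0(0)|\le D_0$, and $F_k\to F$. Telescoping at both endpoints gives $\gamma\le\sum_kD_k$.

With $K=\lceil\log_2(8n)\rceil$, the terms with $k\ge K$ sum to at most $\gamma/2$. Therefore
$$D:=\max_kD_k\ge\frac{\gamma}{2K}.$$

Fix $k$ attaining $D$. Replacing $\psi$ by $-\psi$ if necessary, fix $y_0$ with $|y_0|\le r_k$ and $F_k'(y_0)=D/h_k$. If $|y-y_0|\le\beta_k$, then $|y\pm h_k|\le r_{k+1}$, and so
$$|F_k''(y)|=\frac{|F'_{k+1}(y+h_k)-F'_{k+1}(y-h_k)|}{2h_k}\le\frac{2D}{h_k^2}.\tag{5}$$

*The auxiliary information.* Draw $N_k$ and put $y_1=y_0+N_k$. Wire each input $i$ of $W$ independently.

- With probability $\beta_k$, choose $J$ uniformly from $\{2,\dots,m+1\}$. Supply $a_i$ if $X_J=X_1$, and $b_i$ otherwise.
- With probability $(1-\beta_k+y_1)/2$, supply the constant $a_i$.
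- With probability $(1-\beta_k-y_1)/2$, supply the constant $b_i$.

These probabilities are nonnegative by (4). For a fixed wiring and a fixed value of $X_1$, this is a projection of $W$. Its output $Z$ depends on the table only through the products $X_1X_j$ with $j\ge2$. These are jointly independent of $X_1$, which proves (i).

Given the table and $N_k$, the inputs are selected by independent signs of mean $y_1+\beta_kX_1S/m$. This proves (ii), and shows that
$$\mathbb E[\psi(Z)\mid X]=F_k(y_0+\beta_kX_1S/m).$$

*The guess.* Output a random sign with mean $G\,(\psi(Z)-F_k(y_0))/2$. Given the table, $G$ and $Z$ are independent. By Taylor's theorem and (5), the success probability exceeds $1/2$ by
$$
\begin{aligned}
\tfrac14\,\mathbb E\big[X_1G\,\big(F_k(y_0+\beta_kX_1S/m)-F_k(y_0)\big)\big]
&\ge\frac D4\left(\frac{\beta_k}{h_k}\frac{\mathbb E[GS]}m-\frac{\beta_k^2}{h_k^2}\frac{\mathbb ES^2}{m^2}\right)\\
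&\ge\frac D4\left(\frac1{72}-\frac1{144}\right)\ \ge\ \frac{\gamma}{1152K}.
\end{aligned}
$$
This proves (iii). ∎

*Proof of Theorem 1.* For the upper bound, let $Z$ be $\mathcal C$-information and $W=(X_1,Z)$. Biasing the first coin changes the law of $W$ by at most $\theta/2$. Given that coin, biasing the others changes it by at most $\gamma_{\mathcal C}(\theta)$. So $\gamma_W(\theta)\le\theta/2+\gamma_{\mathcal C}(\theta)$. Apply (1), Theorem 2 and Lemma 1(iii), noting that $L(\varepsilon/2)=O(\log n)$.

For the lower bound, let $\theta=\varepsilon/11$ and $m=\lfloor\theta^{-2}\rfloor\le n-1$. Add Laplace noise of scale $\sqrt m/5$ to $S$ and publish the sign. This mechanism answers the count. Since $S$ has sensitivity 2, its privacy parameter is at most $10/\sqrt m\le\varepsilon$.

For each $W\in\mathcal C$, some fixed pair of projections does at least as well as the average in Theorem 3(iii). By Theorem 3(i), the best guess without the release succeeds with probability exactly $1/2$. Thus $\mathrm{Gain}_{\mathcal C}(\varepsilon)=\Omega(\gamma_{\mathcal C}(\theta)/\log n)$, and $\gamma_{\mathcal C}(\theta)\ge\gamma_{\mathcal C}(\varepsilon)/22$ by Lemma 1(iii).

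Finally, randomized response on $X_1$, with an uninformative $Z$, has gain $\tfrac12\tanh(\varepsilon/2)=\Omega(\varepsilon)$. The larger of these two gains gives the bound. ∎

## 5. First-Order Auxiliary Information

Fix a constant $d\ge2$, and let $s\ge2$. A *$(d,s)$-fact* is a Boolean function $f$ of the table such that, for all $a,b$, the function $\sigma\mapsto f([a,b](\sigma))$ has an AND/OR formula over literals with depth at most $d$ and at most $s$ gates.

Consider a first-order sentence of bounded length whose quantifiers range over rows. Its atoms may be arbitrary predicates of a bounded number of rows. Each quantifier becomes a gate of fan-in $n$, and each atom depends on a bounded number of signs. So the sentence is a $(d,s)$-fact with constant $d$ and $s=n^{O(1)}$.

We use two published results. A *$p$-restriction* independently leaves each sign free with probability $p$, and otherwise fixes it uniformly.

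- **Criticality** [14, Theorem 1.1]. There is $\lambda=O_d((\log s)^{d-1})$, with $\lambda\ge1$, for which the following holds. After a $p$-restriction, a formula of depth $d$ and size $s$ has decision-tree depth at least $t$ with probability at most $(p\lambda)^t$.
- **Approximate majority** [2, 19]. Some depth-$d$ formula of size $\exp(O_d(m^{1/(2d-2)}))$ agrees with the majority of $m$ signs on 99% of inputs.

We also consider *interactive access*, in which the adversary chooses an $\varepsilon$-private mechanism $M_Z$ after seeing $Z$. This covers adaptive queries with total budget $\varepsilon$. Inequality (1) remains valid with $M_Z$ in place of $M$.

### 5.1 Upper Bounds

**Theorem 4 (Constant-depth facts).** *Let the records be independent, let $0<\varepsilon\le1$, and let $Z$ consist of $\ell\ge1$ $(d,s)$-facts. Put $W=(X_1,Z)$.*

*(i) For every $\varepsilon$-private publication, the gain is at most $\Delta(W)\le3\lambda\varepsilon\sqrt\ell$.*

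*(ii) With interactive access, the gain is at most $3\lambda\varepsilon\ell$.*

*(iii) $\gamma_W(\theta)\le6\lambda\theta\sqrt\ell$ for $0<\theta\le1$.*

*Proof.* Let $k=\lceil2\lambda\rceil\le3\lambda$, and fix $a,b$. After a $(1/k)$-restriction, compute $W$ by reading the first sign and then running an optimal decision tree for each fact. By criticality, the depth $D$ of the combined tree satisfies
$$\mathbb ED\le1+\ell\sum_{t\ge1}2^{-t}\le2\ell.\tag{6}$$

Next, run a tree of depth $D$ on uniform signs and on a $\theta$-source, where $\theta\le1/2$. Under the source, each answer has conditional mean in $[-\theta,\theta]$. By the chain rule, the relative entropy of the first leaf distribution with respect to the second is at most $-\frac D2\ln(1-\theta^2)\le D\theta^2$. Pinsker's inequality gives
$$\mathrm{TV}\le\theta\sqrt{D/2}.\tag{7}$$

(i) Represent the independent tables $X,X'$ as in (3), and condition on $(A,B)$. Now $\sigma$ is uniform. Write $W(\sigma)$ for $W(X)$. Let $N(\sigma)$ denote either $M([A,B](\sigma))$ or $M([A,B](-\sigma))$. Both are $\varepsilon$-private in $\sigma$, and they have the same law on fresh uniform signs $\sigma'$. It therefore suffices to bound
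$$\mathrm{TV}\big((W(\sigma),N(\sigma)),\ (W(\sigma),N(\sigma'))\big)$$
and double the result.

Assign each index independently and uniformly to one of $k$ blocks. In the input of $N$, replace $\sigma$ by $\sigma'$ one block at a time. For one step, condition on the blocks and on $\sigma,\sigma'$ outside the current block. This applies a $(1/k)$-restriction to $W$.

Before the step, the output is an $\varepsilon$-private function of the free signs. After it, the output is the same function of an independent copy. Given any value of the former output, the free signs form an $(\varepsilon/2)$-source. By (6), (7) and Jensen's inequality, the step costs at most $(\varepsilon/2)\sqrt\ell$ on average. Summing and doubling gives $k\varepsilon\sqrt\ell$.

(ii) Use the same steps, with $N$ now depending on $W(\sigma)$. In each step, also condition on the leaf reached by the tree. This fixes the mechanism and at most $D$ signs in the block, and leaves the others uniform.

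The block can then be coupled to a uniform block so that on average at most $D/2$ signs differ. Each differing sign changes the output law by at most $\tanh(\varepsilon/2)\le\varepsilon/2$. By (6), the step costs at most $\varepsilon\ell/2$ on average. Summing and doubling gives $k\varepsilon\ell$.

(iii) We follow the restriction argument used for one circuit in [7]. If $k\theta\le1/2$, generate signs of mean $\theta$ by taking a $(1/k)$-restriction and giving the free signs mean $k\theta$. By (6) and (7), the advantage is at most $k\theta\sqrt\ell$. If $k\theta>1/2$, the claimed bound exceeds 1. ∎

Part (i), with $\varepsilon=n^{-1/3}$ and $\ell=\sqrt n$, proves the claim in Example 1. Since it bounds $\Delta(W)$, it also protects any secret that is itself a $(d,s)$-fact about the whole table: count the secret among the $\ell$ facts.

### 5.2 Matching Attacks

**Theorem 5 (Tightness).** *For constant $d\ge2$ and sufficiently large $s$, there is $m=\Theta_d((\log s)^{2d-2})$ with the following property. Let $n>\ell m$ and $0<\varepsilon\le1$, and let the records be independent fair signs. Then some $\ell$ $(d,s)$-facts give a gain of*
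$$\Omega_d\big(\min\{1,\ \varepsilon\sqrt\ell\,(\log s)^{d-1}\}\big)$$
*from some $\varepsilon$-private publication, and a gain of*
$$\Omega_d\big(\min\{1,\ \varepsilon\ell(\log s)^{d-1}\}\big)$$
*from interactive access.*

*Proof.* Let $f$ be the approximate majority formula on an odd number $m$ of signs, with values $\pm1$. Take disjoint groups $I_1,\dots,I_\ell$ of size $m$ that avoid the target, and set $Z_i=f(X_1X_{I_i})$.

This fact selects one of two copies of $f$ according to $X_1$. The selection can be absorbed into the top two levels of the formula. So $Z_i$ is a $(d,s)$-fact for a suitable $m$ of the stated order. The tuple $Z$ is independent of $X_1$.

Let $\kappa_i$ be the sum over $I_i$, clipped to $[-\sqrt m,\sqrt m]$. The Paley–Zygmund inequality gives $\Pr[|\kappa_i|\ge\sqrt m/2]\ge3/16$. Since $f$ errs on at most 1% of inputs,
$$\mathbb E[X_1Z_i\kappa_i]\ge\left(\tfrac3{32}-\tfrac2{100}\right)\sqrt m\ge\sqrt m/14.$$

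We use the following mechanism twice. Output a random sign whose mean lies in $[-1/4,1/4]$ and changes by at most $\eta/2$ between neighbors. Its probability ratios are at most $1+2\eta/3$, so it is $\eta$-private.

For the publication, let $\eta=\min\{\varepsilon,m^{-1/2}\}$. Publish conditionally independent signs $Y_i$ with means $\eta\kappa_i/4$. This is $\eta$-private because the groups are disjoint. The signs $X_1Z_iY_i$ are independent and identically distributed, with mean at least $\eta\sqrt m/56$. So the majority of the $Z_iY_i$, with ties broken at random, equals $X_1$ with probability $1/2+\Omega(\min\{1,\eta\sqrt{m\ell}\})$.

For interactive access, let $\eta=\min\{\varepsilon,1/(\ell\sqrt m)\}$. After seeing $Z=z$, request one sign $Y$ with mean $(\eta/4)\sum_iz_i\kappa_i$. Then $\mathbb E[X_1Y]\ge\eta\ell\sqrt m/56$, so guessing $Y$ gives the stated gain. ∎

**Remark 2.** Error of order $\sqrt\ell$ is necessary for every mechanism, private or not. Suppose a mechanism estimates $X_2+\dots+X_n$ with mean absolute error at most $\omega\ge1$ on every table of signs. Let $\ell=\lceil C\omega^2\rceil<n$ for a large constant $C$. Make the first $\ell+1$ records independent fair signs, and fix the rest.

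The $\ell$ facts "$X_j=X_1$" are independent of $X_1$ and reveal $X_1S$, where $S=X_2+\dots+X_{\ell+1}$. For large $C$, we have $|S|>20\omega$ with probability at least 0.95. By Markov's inequality, the error is at most $20\omega$ with probability at least 0.95. The release then reveals $X_1$ with probability at least 0.9.

## 6. Additional Auxiliary Information and Dependence

The results below hold for arbitrary observations. Theorem 4(iii) specializes them to first-order facts.

### 6.1 Corrupted Records and Population Knowledge

Let $H$ be further knowledge such that the records are independent given $H$, and the coins of $M$ and $W$ are independent of $(X,H)$. Give $H$ to both guessers in Definition 1. Theorems 2 and 4 apply to each conditional prior, with no loss.

For a product prior, $H$ may contain any fixed set of other records, as in the corruption attack [25]. It may also contain an arbitrary separate observation of every record. Its length is not charged to $\ell$.

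If the records are independent samples from an unknown population, $H$ may be the population law. Inference through that law, which is the concern of [26, Section 2.1], is not prevented. Our theorems bound what the release discloses beyond it.

When the population is nearly known, it need not be given away. Suppose the prior is a $\tau$-tilt of a product distribution, with $\varepsilon+\tau\le1$. Both prior and posterior are then $(\varepsilon+\tau)$-tilts of that product. Theorem 2 gives
$$\Delta(W)\le4L(\theta)\gamma_W(\theta),\qquad\theta=(\varepsilon+\tau)/2.$$
An example is a sample of signs whose common mean is unknown within $\pm\tanh(\tau/2)$.

### 6.2 Networked Records

Let the prior $\pi$ be a positive Markov random field on a graph that can be properly colored with $\chi$ colors. Let $\Gamma_{jk}$ be the largest total variation change in the law of record $j$, given all the others, caused by changing record $k$. Put $\Gamma_{jj}=0$. The next theorem uses a weak-dependence condition and a contraction argument in the style of Dobrushin [9] and Ghosh and Kleinberg [13].

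**Theorem 6 (Weak dependence).** *Suppose $\sum_j\Gamma_{jk}\le\alpha<1$ for every $k$, and $0<\varepsilon\le(1-\alpha)^2/4$. For every $\varepsilon$-tilt $\nu$ of $\pi$ and every observation $W$,*
$$\mathrm{TV}(W(\nu),W(\pi))\le\varepsilon+O\!\left(\frac{\chi\log^2(n/\varepsilon)}{1-\alpha}\right)\gamma_W\!\left(\frac{\varepsilon}{1-\alpha}\right).$$

*Proof.* Start from $\nu_0=\nu$ and cycle through the color classes. At each step, resample the current class $R$ from $\pi$ given the other records. Write $\nu_t=g_t\pi$. Then $g_{t+1}(x)=\mathbb E_\pi[g_t\mid x_{R^c}]$, and this conditional expectation is over a product law.

Let $\delta_k(t)$ be the largest change in $\ln g_t$ caused by changing record $k$. For $k\in R$ we have $\delta_k(t+1)=0$. For $k\notin R$,
$$\delta_k(t+1)\le\delta_k(t)+\sum_{j\in R}\Gamma_{jk}\big(e^{\delta_j(t)}-1\big).\tag{8}$$
To see this, first change $x_k$ in the argument of $g_t$. Then change the laws of the records $j\in R$ one at a time. The average of $g_t$ over the other records of $R$ varies with $x_j$ by a factor of at most $e^{\delta_j(t)}$. So changing the law of $x_j$ multiplies the expectation by at most $1+\Gamma_{jk}(e^{\delta_j(t)}-1)$.

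Put $\eta=2\varepsilon/(1-\alpha)\le(1-\alpha)/2$ and $\alpha'=(1+\alpha)/2$. For $0\le z\le\eta$,
$$\alpha(e^z-1)\le\alpha z(1+z)\le\alpha'z.$$
Since record $k$ was last resampled, or since the start if it has not been, each other record has been resampled at most once. Induction using (8) gives $\delta_k(t)\le\varepsilon+\alpha'\eta=\eta$ at all times.

By the same reasoning, if all $\delta_k$ are at most $z\le\eta$ from some time on, then they are at most $\alpha'z$ from one cycle later on. After
$$T=\left\lceil\frac2{1-\alpha}\ln\frac{2n}{1-\alpha}\right\rceil$$
cycles they are all at most $\varepsilon/n$. The density has mean 1, so it is then at least $e^{-\varepsilon}$ everywhere. Hence $\mathrm{TV}(\nu_{\chi T},\pi)\le\varepsilon$.

At each step, $\nu_t$ and $\nu_{t+1}$ have the same marginal outside $R$. Given those records, $\nu_{t+1}$ is a product and $\nu_t$ is an $\eta$-tilt of it. By Theorem 2, the step changes the law of $W$ by at most $2L(\eta/2)\gamma_W(\eta/2)$. Sum over the $\chi T$ steps. ∎

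### 6.3 Approximate Differential Privacy

**Theorem 7 (Approximate privacy).** *For a product prior, an $(\varepsilon,\delta)$-differentially private mechanism with $0<\varepsilon\le1$, and any observation $W$,*
$$\Delta(W)\le2L(\varepsilon)\big(\gamma_W(\varepsilon)+4n\delta/\varepsilon\big).$$

*Proof.* Represent independent tables $X,X'$ as in (3), and condition on $(A,B)$. Repeat the proofs of Lemmas 2 and 3 for the law of $\sigma$ given $Y$, with $\theta=\varepsilon$. The source hypothesis was used only to obtain $|m_j|\le\theta$. So, averaged over $Y$, each round costs at most $\gamma_W(\varepsilon)+\Pr[\max_j|m_j|>\varepsilon]$, where
$$m_j=\mathbb E[\sigma_j\mid Y,R,\sigma_R,\xi_{<j}],\qquad j\notin R.$$

Condition on $R,\sigma_R,\xi_{<j}$ but not on $Y$. Then $\sigma_j$ is uniform and independent of the other signs. The laws $P_\pm$ of $Y$ given $\sigma_j=\pm1$ therefore satisfy $P_\pm(E)\le e^\varepsilon P_\mp(E)+\delta$ for every event $E$.

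Let $E_\pm=\{y:P_\pm(y)>e^{2\varepsilon}P_\mp(y)\}$. Then $P_\pm(E_\pm)\le e^{-\varepsilon}P_\pm(E_\pm)+\delta$, which gives
$$P_\mp(E_\pm)\le P_\pm(E_\pm)\le2\delta/\varepsilon.$$
Outside $E_+\cup E_-$ we have $|m_j|\le\tanh\varepsilon\le\varepsilon$. A union bound shows that each round costs at most $\gamma_W(\varepsilon)+4n\delta/\varepsilon$.

Thus the law of $W(X)$ given $Y$ is, on average, within $L(\varepsilon)(\gamma_W(\varepsilon)+4n\delta/\varepsilon)$ of $q_{A,B}(0)$. The same argument with $-\sigma$ applies to $W(X')$. Average over $(A,B)$, and note that $X'$ is independent of $Y$. ∎

## 7. Conclusion

For independent records and private publications, the objection in [26] identifies the cause of the impossibility result. Up to logarithmic factors, a projection-closed class of auxiliary information can exploit such a release exactly when it can detect a small change in prevalence. When it can, a report of the target's deviation from a group already gives the attack. First-order knowledge has little of this ability, so Dalenius's goal can be met against it with vanishing gain and with noise well below the sampling error.

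The guarantees average over the value of the auxiliary information. They cannot hold for every value, since the first-order fact "all records are equal" lets an accurate count reveal the target whenever it is true. We have not determined the best logarithmic factors in Theorem 1, and for interactive access our tight bounds cover only constant-depth facts.
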